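# Performance of Lattices on the AWGN Channel: The Sharp 1.68 dB Gap of Union Bounds at Low Error Rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Union bounds predict error rates from a weight enumerator, but do not say how pessimistic the prediction is. For lattices on the AWGN channel at low error rates, the worst case is shown to be a factor of $4/e$ in noise variance, or 1.68 dB. For every $\gamma>4/e$, the union bound evaluated at $1/\gamma$ times the noise variance lies below the true maximum-likelihood error rate, provided that rate is below a constant depending only on $\gamma$. This holds for every lattice in every dimension, and fails for $\gamma<4/e$. The same is true for the word error bound of the bounded distance decoder, and for its undetected error bound when that rate is at least $e^{-c(\gamma)n}$ in dimension $n$. The proof rests on a sharp inequality between the theta series and the entropy of Gaussian noise modulo the lattice. It also shows that, at small tolerance, the $L^\infty$ smoothing variance exceeds the $L^1$ smoothing variance by a worst-case factor tending to $e$.

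## I. Introduction

Error rates too small to simulate are usually estimated from a code's weight enumerator. Andrews and Dolinar [1] derived such bounds for the word error and undetected error rates of the Bounded Distance (BD) decoder, the first being of the sphere bound type [2]. They tested the bounds by simulating one small code. For a code that cannot be simulated, one would like a guarantee of how much power such a bound can waste. This paper gives the optimal guarantee at low error rates for lattices, whose weight enumerator is the theta series.

For random lattices, the union bound loses a factor of $4/e$ in noise variance, the gap between capacity and cutoff rate [3]. For arbitrary lattices, Chung, Dadush, Liu and Peikert [4, Lemma 3.4] bounded the Maximum Likelihood (ML) error rate on both sides by theta series whose variances differ by a factor of 4, or 6.02 dB. We show that at low error rates no lattice is worse than a random one. The closest analogue is the work of Samorodnitsky [5] and of Hązła, Samorodnitsky and Sberlo [6], which bounds the weight enumerator of a binary linear code by its performance on the erasure channel; see also [7]. That argument is an induction over coordinates, which a general lattice does not provide.

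There is a dual question. Gaussian noise of large variance is nearly uniform modulo a lattice. This can be measured pointwise, by the smoothing parameter [8] or flatness factor [9], or in total variation [4, 10]. Saloff-Coste asked whether the two variances required are always comparable; see [11]. The best general comparison known to us loses a factor polylogarithmic in the dimension, and uses the reverse Minkowski theorem [11, 12]. We obtain an absolute constant, and show that its optimal value tends to $e$ as the tolerance tends to zero.

Throughout, a lattice is used without a power constraint, as in [3]. As in [1], the BD decoder with radius $r_d$ returns the closest lattice point if that point is within $r_d$ of the received vector, and otherwise reports a failure. Logarithms are natural, and $Q$ is the Gaussian tail function.

## II. Performance Bounds

Let $\Lambda\subset\mathbb R^n$ be a full-rank lattice whose Voronoi cell $\mathcal V$ has volume $V$. Suppose that $0$ is transmitted, and is received as a Gaussian vector $N$ with variance $t$ per component and density $\varphi_t$. The ML error rate, its union bound, and the theta series are

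$$P_{ML}(t)=\Pr(N\notin\mathcal V),\qquad U(t)=\sum_{v\ne0}Q\!\left(\frac{|v|}{2\sqrt t}\right),\qquad \Theta(t)=\sum_{v\in\Lambda}e^{-|v|^2/2t}.$$

The BD decoder has total word error rate $P_w(t)$ and undetected error rate $P_u(t)$. With $r_v=|N-v|$, the bounds of [1] are

$$P_w\le B_w=\Pr(r_0>r_d)+\sum_{v\ne0}\Pr(r_v\le r_0\le r_d),$$

$$P_u\le B_u=\sum_{v\neq0}\Pr\bigl(r_v\le\min(r_0,r_d)\bigr).$$

Each of these two sums is at most $U(t)$.

The noise reduced modulo $\Lambda$ has density

$$p_t(z)=\sum_{v\in\Lambda}\varphi_t(z-v)$$

on $\mathcal V$. This function is smooth, positive, even and $\Lambda$-periodic. Its Rényi entropies are

$$h_\alpha(t)=\frac1{1-\alpha}\ln\int_{\mathcal V}p_t^\alpha,\qquad h_1(t)=-\int_{\mathcal V}p_t\ln p_t .$$

The decoder's equivocation $H$, and the divergence $K$ of $p_t$ from the uniform density, are

$$H(t)=\mathbb E\ln\frac{p_t(N)}{\varphi_t(N)}=\frac n2\ln(2\pi et)-h_1(t),$$

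$$K(t)=\mathbb E\ln\bigl(Vp_t(N)\bigr)=\ln V-h_1(t).$$

The total variation distance from uniform is $\delta(t)=\int_{\mathcal V}(p_t-1/V)^+$. The flatness factor is $\varepsilon(t)=\max_z|Vp_t(z)-1|$. By Poisson summation over the dual lattice $\Lambda^*$,

$$1+\varepsilon(t)=\sum_{\xi\in\Lambda^*}e^{-2\pi^2t|\xi|^2}=Vp_t(0)=\frac{V\,\Theta(t)}{(2\pi t)^{n/2}}.\tag{1}$$

Our basic inequality is the following. Put $b(\alpha)=\alpha^{-1/(\alpha-1)}$, with $b(1)=1/e$. Before reduction modulo $\Lambda$, a Gaussian of variance $b(\alpha)t$ has the same order-$\alpha$ entropy for every $\alpha$.

**Theorem 1.** *For every lattice and every $t>0$, the function $\alpha\mapsto h_\alpha(b(\alpha)t)$ is nondecreasing on $0<\alpha\le2$. In particular,*

$$\ln\Theta(et)\le H(t),\qquad \ln\bigl(1+\varepsilon(et)\bigr)\le K(t).\tag{2}$$

The entropies can be replaced by probabilities, with no dependence on the dimension.

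**Theorem 2.** *For every lattice and all $t,\eta>0$,*

$$\ln\Theta(e^{1-\eta}t)\le\Bigl(1+\frac1\eta\Bigr)\frac{P_{ML}(t)}{1-P_{ML}(t)},\tag{3}$$

$$\ln\bigl(1+\varepsilon(e^{1+\eta}t)\bigr)\le\Bigl(1+\frac1\eta\Bigr)\frac{\delta(t)}{1-\delta(t)}.\tag{4}$$

These inequalities answer the two questions of the Introduction.

**Theorem 3.** *For every $\gamma>4/e$ there are constants $P_0,c>0$, depending only on $\gamma$, such that the following hold for every $n$, $\Lambda$, $t$ and $r_d$.*

*(a) If $P_{ML}(t)\le P_0$, then $U(t/\gamma)\le P_{ML}(t)\le U(t)$.*

*(b) If $P_w(t)\le P_0$, then $B_w(t/\gamma)\le P_w(t)\le B_w(t)$.*

*(c) If $P_w(t)\le P_0$ and $P_u(t)\ge e^{-cn}$, then $B_u(t/\gamma)\le P_u(t)\le B_u(t)$.*

*For $\gamma<4/e$, no such constants exist for any of the three statements.*

**Theorem 4.** *For every $\gamma>e$ there is a $\delta_0>0$, depending only on $\gamma$, such that for every lattice, $\delta(t)\le\delta_0$ implies $\varepsilon(\gamma t)\le\delta(t)$. For $\gamma<e$, no such $\delta_0$ exists. Also, for every lattice, $\delta(t)\le1/4$ implies $\varepsilon(67t)\le1/4$.*

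The inequalities are proved in this section, and their optimality in Section III.

### The entropy inequality

We first need a known bound on maximal correlation (see [13]), and include its short proof.

**Lemma 1.** *Let $Z$ have a smooth density $e^{-W}$ on $\mathbb R^n$ with $\nabla^2W\succeq\alpha I$, where $\alpha>0$. Let $Y=Z+\sqrt u\,G$, where $u>0$ and $G$ is an independent standard Gaussian vector. Then for every bounded $\psi$,*

$$\operatorname{Var}\mathbb E[\psi(Z)\mid Y]\le\frac{\operatorname{Var}\psi(Z)}{1+\alpha u}.$$

*Proof.* Let $\chi(Y)=\mathbb E[\psi(Z)\mid Y]$ and $\bar\chi(z)=\mathbb E\,\chi(z+\sqrt u\,G)$. Then

$$\sqrt u\,\nabla\bar\chi(z)=\mathbb E[\chi(z+\sqrt u\,G)\,G].$$

The components of $G$ are orthonormal and have mean zero, so Bessel's inequality gives $u|\nabla\bar\chi(z)|^2\le\operatorname{Var}(\chi(Y)\mid Z=z)$.

The Brascamp–Lieb inequality [14] gives $\alpha\operatorname{Var}\bar\chi(Z)\le\mathbb E|\nabla\bar\chi(Z)|^2$. Hence

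$$\alpha u\operatorname{Var}\bar\chi\le\mathbb E\operatorname{Var}(\chi\mid Z)=\operatorname{Var}\chi-\operatorname{Var}\bar\chi,$$

that is, $\operatorname{Var}\bar\chi\le\operatorname{Var}\chi/(1+\alpha u)$. Finally,

$$\operatorname{Var}\chi=\operatorname{Cov}(\chi,\psi)=\operatorname{Cov}(\bar\chi,\psi)\le\left(\frac{\operatorname{Var}\chi\,\operatorname{Var}\psi}{1+\alpha u}\right)^{1/2}.\qquad\blacksquare$$

For fixed $\alpha$ and $t$, define

$$q=\frac{p_t^\alpha}{\int_{\mathcal V}p_t^\alpha},\qquad D=\int_{\mathcal V}q\ln\frac q{p_t},\qquad J=\int_{\mathcal V}q\,|\nabla\ln p_t|^2 .$$

The Gaussian logarithmic Sobolev inequality [15] gives $D\le\frac t2(\alpha-1)^2J$. The main step of this paper is to improve this constant, using the symmetry of a lattice about each point of $\frac12\Lambda$.

**Lemma 2.** *For $0<\alpha\le2$,*

$$D\le\frac t2\,(\alpha\ln\alpha-\alpha+1)\,J.$$

*Proof.* The case $\alpha=1$ is trivial, so let $\alpha\neq1$. Both $D$ and $tJ$ are unchanged when the lattice and the noise are scaled together, so take $t=1$. Write

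$$p=p_1,\qquad S=\nabla\ln p,\qquad g=q/p.$$

The function $g$ is smooth, positive and periodic, and $\nabla\ln g=(\alpha-1)S$. Let $Z$ have density $g\varphi_1$ on $\mathbb R^n$. Then $Z$ modulo $\Lambda$ has density $gp=q$, so

$$D=\mathbb E\ln g(Z),\qquad J=\mathbb E|S(Z)|^2.$$

*Step 1: a formula for $D$.* This is Föllmer's representation of entropy; see [16]. For $0<s<1$, put $g_s=g*\varphi_{1-s}$ and $\Psi(s)=\int_{\mathbb R^n}\varphi_s\,g_s\ln g_s$. Then $\Psi(0+)=0$ because $\int g\varphi_1=1$, and $\Psi(1-)=D$. The heat equation and integration by parts give

$$\Psi'(s)=\frac12\int_{\mathbb R^n}\varphi_s\,g_s\,|\nabla\ln g_s|^2 .$$

Let $Y_s=sZ+\sqrt{s(1-s)}\,G$, with $G$ an independent standard Gaussian vector. The pair $(Y_s,Z)$ has density $\varphi_s(y)\varphi_{1-s}(z-y)g(z)$. Therefore $Y_s$ has density $\varphi_sg_s$. Since $\nabla g_s=(\nabla g)*\varphi_{1-s}$, we also have $\nabla\ln g_s(Y_s)=\mathbb E[\nabla\ln g(Z)\mid Y_s]$. Thus

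$$D=\frac{(\alpha-1)^2}2\int_0^1\mathbb E\bigl|\mathbb E[S(Z)\mid Y_s]\bigr|^2\,ds.\tag{5}$$

*Step 2: a decomposition of $Z$.* The density of $Z$ is proportional to $\varphi_1\,p\cdot p^{\alpha-2}$. Expand the factor $p$, and use $\varphi_1(z)\varphi_1(z-v)=\varphi_2(v)\varphi_{1/2}(z-v/2)$. This gives

$$g(z)\varphi_1(z)\ \propto\ \sum_{v\in\Lambda}\varphi_2(v)\,\varphi_{1/2}(z-v/2)\,p(z)^{\alpha-2}.$$

Hence there is a random label $X\in\Lambda$ such that, given $X=v$, the vector $Z$ has density

$$\nu_v(z)\ \propto\ e^{-|z-v/2|^2}\,p(z)^{\alpha-2}.$$

We take $G$ independent of $(X,Z)$. Each $\nu_v$ has two properties.

First, $p(v-z)=p(z)$, because $p$ is even and periodic. The reflection $z\mapsto v-z$ therefore preserves $\nu_v$ and changes the sign of $S$. It follows that

$$\mathbb E[S(Z)\mid X=v]=0.\tag{6}$$

Second, $p(z)e^{|z|^2/2}$ is a sum of exponentials of affine functions, so it is log-convex, and $\nabla^2\ln p\succeq-I$. Because $\alpha\le2$,

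$$-\nabla^2\ln\nu_v=2I+(2-\alpha)\nabla^2\ln p\ \succeq\ \alpha I.\tag{7}$$

*Step 3: conditioning on the label.* We have $Y_s/s=Z+\sqrt u\,G$ with $u=(1-s)/s$. By (7), Lemma 1 applies under each $\nu_v$ to each component of the bounded function $S$. By (6), the variances in that lemma are second moments. Together with Jensen's inequality, this gives

$$\mathbb E\bigl|\mathbb E[S\mid Y_s]\bigr|^2\le\mathbb E\bigl|\mathbb E[S\mid Y_s,X]\bigr|^2\le\frac{s}{s+\alpha(1-s)}\,J .$$

Substituting into (5) completes the proof, since

$$\int_0^1\frac{s\,ds}{s+\alpha(1-s)}=\frac{\alpha\ln\alpha-\alpha+1}{(\alpha-1)^2}.\qquad\blacksquare$$

The Gaussian product identity in Step 2 also underlies the lattice inequality of [17]. The use of central symmetry to improve a Poincaré constant is familiar from [18]. We now vary the order and the variance together, as Gross did for hypercontractivity [15].

*Proof of Theorem 1.* Let $\alpha\neq1$. Direct differentiation gives the first identity below. The second follows from $\partial_tp_t=\frac12\Delta p_t$ and integration by parts on $\mathbb R^n/\Lambda$:

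$$\frac{\partial h_\alpha}{\partial\alpha}=-\frac D{(\alpha-1)^2},\qquad\frac{\partial h_\alpha}{\partial t}=\frac\alpha2J.\tag{8}$$

The second identity also holds at $\alpha=1$.

Along the path $\tau=b(\alpha)t$ we have

$$\frac{d\tau}{d\alpha}=\tau\,\frac{\alpha\ln\alpha-\alpha+1}{\alpha(\alpha-1)^2}.$$

With $D$ and $J$ evaluated at variance $\tau$, Lemma 2 gives

$$\frac d{d\alpha}h_\alpha(\tau)=\frac{\frac\tau2(\alpha\ln\alpha-\alpha+1)J-D}{(\alpha-1)^2}\ge0 .$$

The function is continuous at $\alpha=1$, so it is nondecreasing on $(0,2]$.

Now replace $t$ by $et$, and compare $\alpha=1$ with $\alpha=2$. Since $p_\tau$ is even, the semigroup property gives $\int_{\mathcal V}p_\tau^2=p_{2\tau}(0)$. Therefore

$$h_1(t)\le h_2(et/2)=-\ln p_{et}(0).$$

By (1), this is equivalent to each of the inequalities in (2). ∎

### From entropies to error rates

Fano's inequality would introduce a dependence on $n$. We avoid it with a differential inequality for the entropy, adapted from Salez's work on cutoff [19].

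*Proof of Theorem 2.* An even function $\psi$ has no terms of degree one in its Hermite expansion, so

$$\operatorname{Var}\psi(N)\le\frac t2\,\mathbb E|\nabla\psi(N)|^2 .$$

We apply this to $f=\ln(p_t/\varphi_t)$ and $k=\ln(Vp_t)$, whose means are $H(t)$ and $K(t)$.

Let $J$ be evaluated at $\alpha=1$. By (8), $\mathbb E|\nabla k|^2=J=-2K'(t)$. Integration by parts, first on $\mathbb R^n$ and then on $\mathbb R^n/\Lambda$, gives

$$\frac1t\,\mathbb E\langle N,\nabla\ln p_t(N)\rangle=\int_{\mathcal V}p_t\,\Delta\ln p_t=-J .$$

Since $\nabla f(z)=\nabla\ln p_t(z)+z/t$, we get $\mathbb E|\nabla f|^2=n/t-J=2H'(t)$. Hence

$$\operatorname{Var}f(N)\le tH'(t),\qquad\operatorname{Var}k(N)\le-tK'(t).\tag{9}$$

Next, let $L$ and $w$ be random variables with $0\le w\le1$, $\mathbb Ew=\beta<1$ and $\mathbb E[(1-w)L]\le\beta$. Then

$$(1-\beta)\,\mathbb EL=\mathbb E[(1-w)L]+\operatorname{Cov}(w,L)\le\beta+\sqrt{\beta(1-\beta)\operatorname{Var}L}.$$

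Thus, for any $a\ge\beta/(1-\beta)$,

$$\mathbb EL\le a+\sqrt{a\operatorname{Var}L}.\tag{10}$$

There are two cases in which we use this.

- For $L=f(N)$, let $w$ indicate the event $N\notin\mathcal V$. Then $\beta=P_{ML}(t)$, and $\ln x\le x-1$ gives $\mathbb E[(1-w)L]\le\int_{\mathcal V}(p_t-\varphi_t)=\beta$.
- For $L=k(N)$, let $w=(1-e^{-L})^+$. Then $\beta=\delta(t)$, and $\mathbb E[(1-w)L]=\int_{\mathcal V}\min(p_t,1/V)\ln(Vp_t)\le\int_{\mathcal V}(p_t-1/V)^+=\beta$.

Fix $t$ and put $a=\beta/(1-\beta)$. For $x\ge0$, let $y(x)=H(e^{-x}t)$ in the first case and $y(x)=K(e^xt)$ in the second. We have $P_{ML}(e^{-x}t)\le P_{ML}(t)$, because $\mathcal V$ is convex and contains $0$. We have $\delta(e^xt)\le\delta(t)$, because convolution does not increase total variation. So (10) holds with the same $a$ for all $x\geq0$. By (9), $y$ is nonincreasing and

$$y\le a+\sqrt{-a\,y'} .$$

If $y(\eta)>a$, then $y>a$ on $[0,\eta]$, and there $\bigl(1/(y-a)\bigr)'\ge1/a$. Integrating gives $y(\eta)-a\le a/\eta$. In every case,

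$$y(\eta)\le a\,(1+1/\eta).\tag{11}$$

Applying (2) at the variances $e^{-\eta}t$ and $e^{\eta}t$ gives (3) and (4). ∎

*Proof of the inequalities in Theorem 3.* The upper bounds are union bounds, so only the lower bounds need proof.

(a) Write $\gamma=(4/e)\kappa^2$ with $\kappa=e^\eta>1$. If $P_{ML}(t)\le1/2$, then (3) gives

$$\Theta(et/\kappa)-1\le C_1P_{ML}(t),$$

where $C_1$ depends only on $\gamma$. Now $Q(x)\le e^{-x^2/2}$ for $x\geq0$, and $\sum x_i^\kappa\le(\sum x_i)^\kappa$ for nonnegative $x_i$. Therefore

$$U(t/\gamma)\le\Theta(et/\kappa^2)-1\le\bigl(\Theta(et/\kappa)-1\bigr)^\kappa\le\bigl(C_1P_{ML}(t)\bigr)^\kappa.\tag{12}$$

Since $\kappa>1$, this is at most $P_{ML}(t)$ when $P_0$ is small enough.

(b) Let $T(t)=\Pr(r_0>r_d)$. Both $T(t)$ and $P_{ML}(t)$ are at most $P_w(t)$. The $\chi$-distribution has a log-concave density, so its tail function is log-concave, and it equals 1 at the origin. Hence $T(t/\gamma)\le T(t)^{\sqrt\gamma}$. By (12),

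$$B_w(t/\gamma)\le P_w(t)^{\sqrt\gamma}+\bigl(C_1P_w(t)\bigr)^\kappa,$$

which is at most $P_w(t)$ when $P_0$ is small enough.

(c) Write $\gamma=\gamma_1\gamma_2$ with $\gamma_1>1$ and $\gamma_2>4/e$. Let $F(r)$ be the fraction of the sphere of radius $r$ about $0$ that lies outside $\mathcal V$. This fraction is nondecreasing in $r$.

Let $\rho$ be the median of $|N|$ at variance $t$. If $P_w(t)\le1/4$, then $\Pr(\rho\le|N|\le r_d)\ge1/4$. An undetected error occurs whenever $N\notin\mathcal V$ and $|N|\le r_d$. Therefore $F(\rho)\le4P_u(t)$.

We have $\rho^2\ge c_0nt$ for an absolute constant $c_0>0$, and Gaussian concentration gives $\Pr(|N|>\rho+x)\le e^{-x^2/2t}$ for $x\ge0$. Put $c=c_0(\sqrt{\gamma_1}-1)^2/2$. Then

$$P_{ML}(t/\gamma_1)\le F(\rho)+\Pr\bigl(|N|>\sqrt{\gamma_1}\,\rho\bigr)\le4P_u(t)+e^{-cn}\le5P_u(t).$$

Apply (12) at variance $t/\gamma_1$, with $\gamma_2$ in place of $\gamma$. With the corresponding constants $C_1$ and $\kappa>1$,

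$$B_u(t/\gamma)\le U(t/\gamma)\le\bigl(5C_1P_u(t)\bigr)^\kappa.$$

Since $P_u\le P_w\le P_0$, this is at most $P_u(t)$ when $P_0$ is small enough. ∎

The constant $P_0$ given by this proof tends to zero as $\gamma$ approaches $4/e$. However, (3) is explicit and can be used directly at practical error rates.

For example, suppose $P_{ML}(t)\le10^{-4}$, and take $\eta=0.1$ and $\gamma=4e^{\eta-1}$, a shift of less than 2.12 dB. Then (3) gives $\Theta(4t/\gamma)-1\le11.1\,P_{ML}(t)$. Each pairwise error probability at variance $t$ is at most $10^{-4}$, so each argument $x$ of $Q$ in $U(t/\gamma)$ exceeds $4.7$. Using $Q(x)\le e^{-x^2/2}/(x\sqrt{2\pi})$, we find $U(t/\gamma)\le P_{ML}(t)$. Thus at these error rates the union bound is within 2.12 dB for every lattice.

*Proof of the inequalities in Theorem 4.* By (1), $\varepsilon(\kappa t)\le\varepsilon(t)^\kappa$ for $\kappa\ge1$. Write $\gamma=e\kappa^2$ with $\kappa=e^\eta>1$. For $\delta(t)\le1/2$, inequality (4) gives

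$$\varepsilon(\gamma t)\le\varepsilon(e\kappa t)^\kappa\le\bigl(C_2\delta(t)\bigr)^\kappa,$$

where $C_2$ depends only on $\gamma$. This is at most $\delta(t)$ when $\delta_0$ is small enough.

If $\delta(t)\le1/4$, then (4) with $\eta=2$ gives $\varepsilon(e^3t)\le\sqrt e-1<0.65$. Since $67>3.3\,e^3$, we get $\varepsilon(67t)\le0.65^{3.3}<1/4$. ∎

## III. Examples

**The lattice $E_8$.** Construction A turns the $(8,4)$ extended Hamming code used in [1] into the lattice $E_8$. At unit volume it has 240 vectors of squared length 2. For $t=0.02$, the union bound gives $P_{ML}\le6.9\times10^{-5}$. The lower bound of [4], namely $P_{ML}\ge1-1/\Theta(t)$, is about $4.6\times10^{-20}$. The lower bound from (3) with $\eta=0.05$ is about $4.6\times10^{-8}$.

**Optimality in Theorem 3.** Let $t_0=1/(2\pi e)$. Poltyrev [3] showed that for every $t<t_0$ there are unit-volume lattices with $P_{ML}(t)\to0$ as $n\to\infty$. Since $8\pi t_0=4/e$, for any $\gamma<4/e$ we can choose $t<t_0$ and $\kappa>1$ with $8\pi t>\kappa\gamma$.

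There is a $c_\kappa>0$ with $Q(x)\ge c_\kappa e^{-\kappa x^2/2}$ for all $x\ge0$. By (1), every unit-volume lattice has $\Theta(\tau)\ge(2\pi\tau)^{n/2}$. Hence

$$U(t/\gamma)\ge c_\kappa\left[\Theta\!\left(\frac{4t}{\kappa\gamma}\right)-1\right]\ge c_\kappa\left[\left(\frac{8\pi t}{\kappa\gamma}\right)^{n/2}-1\right]\to\infty .$$

So (a) fails for this $\gamma$.

For (b) and (c), let $P_0$ and $c$ be given, with $P_0<1/2$. Fix one of these lattices with $P_{ML}(t)<P_0/2$, and with a finite set of terms of $U(t/\gamma)$ whose sum exceeds 1. Consider $\Lambda\oplus(\ell\mathbb Z)^m$, and choose $m$, then $\ell$, then $r_d$ sufficiently large.

The rates $P_w(t)$ and $P_u(t)$ are then as close as we wish to the fixed positive ML error rate of $\Lambda$. In particular $P_w(t)\le P_0$ and $P_u(t)\ge e^{-c(n+m)}$. But $B_w(t/\gamma)$ and $B_u(t/\gamma)$ both exceed 1, so (b) and (c) fail.

Optimizing the radius in $B_w$ does not help. As $m\to\infty$, the norm $r_0$ becomes independent of the first $n$ noise components in total variation. The same finite set of terms then gives

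$$B_w(t/\gamma)\ge\Pr(r_0>r_d)+\Pr(r_0\le r_d)-o(1)=1-o(1),$$

uniformly in $r_d$.

**Optimality in Theorem 4.** Here we use the truncation argument for random lattices from [10]. Given $\gamma<e$, choose $t>t_0$ with $2\pi\gamma t<1$, and then $0<\theta<1$ with $2\pi te^\theta>1$. Let $\psi$ be $\varphi_t$ restricted to $|z|^2\ge\theta nt$. As $n\to\infty$, its mass $\mu$ tends to 1, and $\max\psi=(2\pi te^\theta)^{-n/2}$ tends to 0.

By Siegel's mean value theorem [20], the average over unit-volume lattices of a sum over nonzero lattice points equals the corresponding integral. So some unit-volume lattice has $\sum_{v\ne0}(\psi*\psi)(v)\le\mu^2$. The periodization $\bar\psi$ of $\psi$ over this lattice satisfies

$$\int_{\mathcal V}(\bar\psi-\mu)^2=\sum_{v\in\Lambda}(\psi*\psi)(v)-\mu^2\le(\psi*\psi)(0)\le\max\psi .$$

It follows that $2\delta(t)\le2(1-\mu)+\sqrt{\max\psi}\to0$. On the other hand, (1) gives $1+\varepsilon(\gamma t)\ge(2\pi\gamma t)^{-n/2}\to\infty$. This completes the proof of Theorem 4.

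Together with (11), these two families also show that the constant $e$ cannot be increased in the first inequality of (2), or decreased in the second.

**Capacity-achieving lattices.** Finally, take any sequence of unit-volume lattices, with $n\to\infty$, such that $P_{ML}(t)\to0$ for every $t<t_0$. By (3), $\Theta(t)\to1$ for every $t<1/(2\pi)$. By (1), the ratio $\Theta(t)/(2\pi t)^{n/2}$ is at least 1 and is nonincreasing in $t$. Comparing with variances just below $1/(2\pi)$ gives, for every $t>0$,

$$\frac1n\ln\Theta(t)\to\frac12\max\{0,\ln2\pi t\}.$$

Consequently $U(t)\to0$ for $t<1/(8\pi)$, and $U(t)\to\infty$ for $t>1/(8\pi)$. Every capacity-achieving sequence of lattices, however it is constructed, therefore has the same theta series exponent, and its union bound misses capacity by exactly the factor $4/e$.
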